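\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\C{\mathbb C}
\def\O{\Omega}\def\o{\omega}\def\l{\lambda}\def\si{\sigma}
\def\e{\varepsilon}\def\G{\Gamma}\def\g{\gamma}\def\th{\theta}
\def\pa{\partial}\def\na{\nabla}\def\ii{\mathrm i}
\def\sR{\mathscr R}\def\sM{\mathscr M}\def\sG{\mathscr G}
\def\sS{\mathscr S}\def\sF{\mathscr F}
\def\les{\leqslant}\def\ges{\geqslant}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Minimization of the Principal Eigenvalue without Relaxation:\\ An Arithmetic Dichotomy for Two Anisotropic Materials}
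\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Two materials with incomparable diffusion matrices are distributed in a planar domain so as to minimize the principal Dirichlet eigenvalue. The domains on which the minimum is attained without homogenization are determined, with no smoothness assumed of the domain or of the distribution. The answer depends on two angles computed from the matrices. If their ratio is irrational, the only such domains are the intersection of two specific ellipses, up to translation and dilation, and the corresponding annuli. If it is rational, the simply connected ones form an explicit infinite-dimensional family, which contains polygons. In all cases the optimal distribution is unique and consists of four sectors, and the minimum is the principal eigenvalue of the Laplacian on a domain of a flat cone.

\medskip
\noindent{\bf Keywords:} principal eigenvalue, anisotropic materials, classical optimal control, flat cone, reflection principle.

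\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 35J15, 35P05, 35R35, 49J20, 49K20.

\section{Introduction}

Let a plate occupy a bounded domain $\O\subset\R^2$, with its edge kept at temperature zero. The plate is assembled from two materials whose diffusion matrices $A_0,A_1$ are symmetric and positive definite. A {\it control} is a measurable function $u:\O\to\{0,1\}$, and the resulting diffusion matrix is $a(x)=A_{u(x)}$. The temperature decays at the rate
\[
\l_u=\min\Big\{\int_\O\ip{a\na y,\na y}\,dx\Bigm|y\in W^{1,2}_0(\O),\ \|y\|_2=1\Big\}.
\]
We call the positive minimizer $y$ the {\it state} and $\si=a\na y$ the {\it flux}, so that
\begin{equation}\label{state}
-\na\cdot\si=\l_uy\qquad\hbox{in }\O.
\end{equation}
We assume throughout that neither $A_0\les A_1$ nor $A_1\les A_0$ holds. Each material is then the better insulator in some direction, and the following problem is nontrivial without any volume constraint.

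\medskip
\noindent{\bf Problem ($\underline\Lambda$).} Find a control $\underline u$ such that $\l_{\underline u}=\inf_u\l_u$.
\medskip

Such a $\underline u$ is called an {\it optimal control}. Our only assumption on the bounded domain $\O$ is that all its boundary points are regular for the Laplacian. This covers Lipschitz domains and arbitrary simply connected domains. By \cite{LSW}, the state, extended by zero, is then continuous on $\R^2$.

This is the planar Problem ($\underline\Lambda[0,1]$) of Lou and Yong \cite{LY}. They relaxed it by $H$-convergence and found an optimal relaxed control which is a pure material for some directions of $\na y$ and a laminate for the others. A smooth state has gradients in all directions, so laminates may seem unavoidable. But the gradient can jump over the laminated directions along a crease. We therefore ask: {\it on which domains is the relaxation unnecessary?}

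The answer turns out to be arithmetic. Let $\mu_0<1<\mu_1$ be the eigenvalues of $A_1^{-1}A_0$, and define $\o_0,\o_1\in(0,\pi)$ by
\begin{equation}\label{angles}
\tan^2{\o_0\over2}={1-\mu_0\over\mu_1-1},\qquad
\tan^2{\o_1\over2}={\mu_0(\mu_1-1)\over\mu_1(1-\mu_0)}.
\end{equation}
We call the pair $(A_0,A_1)$ {\it resonant} if $\o_0/\o_1$ is rational. For a non-resonant pair, the only simply connected domain with an optimal control is, up to translation and dilation,
\[
\{\ip{A_0^{-1}x,x}<1\}\cap\{\ip{A_1^{-1}x,x}<1\}.
\]
For a resonant pair, such domains depend on a function of one variable, subject only to two inequalities. Theorem \ref{main} gives the full statement, including multiply connected domains.

Earlier work on this question concerns mostly two isotropic materials with a volume constraint; see \cite{MT,CL} for the relaxation. In that setting a minimizer exists on a ball \cite{ATL}, and Casado-D\'\i az \cite{C17} proved that the ball is the only smooth simply connected domain with connected boundary for which this happens. His theorem is the closest to ours. From \cite{C15,C17} we take the idea of proving Sobolev regularity of the flux and then exploiting that the control has only two values. The geometry is different here: our interfaces are flow lines of the flux, and all the domains we find have corners. Radial solutions on Wulff shapes are familiar from \cite{AFTL,BFK}, and they account for the easy half of the non-resonant case. Grbac, Ivec and Vrdoljak \cite{GIV} recently obtained classical energy maximizers on a ball for anisotropic materials that may be rotated at each point. Here, as in \cite{LY}, the orientations are fixed.

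Section 2 introduces a cone associated with the two materials and states the main theorem. Section 3 studies the flux of an optimal control. The necessity and sufficiency parts of the theorem are proved in Sections 4 and 5. Examples follow in Section 6, and Section 7 contains some final remarks.

\section{The Cone of Two Materials}

Put $B_j=A_j^{-1}$. The indefinite form $B_0-B_1$ has two null directions. We take vectors in these directions, of unit length for both $B_0$ and $B_1$, as a basis. A linear change of variables does not affect the problem, so until Section 6 we assume
\[
B_j=\begin{pmatrix}1&c_j\\c_j&1\end{pmatrix},\qquad -1<c_1<c_0<1.
\]
A computation with $A_0={\rm diag}(\mu_0,\mu_1)$ and $A_1=I$ gives $\cos\o_0=c_0$ and $\cos\o_1=-c_1$. In particular, $\o_0+\o_1<\pi$. Let
\[
Q_0=\{x_1x_2\ges0\},\qquad Q_1=\{x_1x_2\les0\},\qquad u_*=\chi_{Q_1},\qquad
\rho(x)=\max_{j=0,1}\ip{B_jx,x}^{1/2}.
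\]
Then $\rho(x)^2=\ip{B_jx,x}$ if and only if $x\in Q_j$. In this case $B_jx$ is a subgradient at $x$ of the strongly convex function $\rho^2/2$. Thus, for some $\alpha>0$,
\begin{equation}\label{mono}
\ip{B_j\eta-B_k\eta',\eta-\eta'}\ges\alpha|\eta-\eta'|^2,\qquad\eta\in Q_j,\ \eta'\in Q_k.
\end{equation}
Since $A_0-A_1$ is invertible, this implies
\begin{equation}\label{disjoint}
A_0n\in Q_0\ \hbox{ and }\ A_1n\in Q_1\quad\Longrightarrow\quad n=0.
\end{equation}

Measure lengths and angles in $Q_j$ by $B_j$. The four quadrants then have angles $\o_0,\o_1,\o_0,\o_1$, and the plane becomes a flat cone of total angle $\Theta=2(\o_0+\o_1)$. Let $x=P(r,\phi)$ be its polar coordinates: $r=\rho(x)$, and $\phi$ is measured counterclockwise from the positive $x_1$-axis, modulo $\Theta$. The half-axes correspond to
\[
\phi\in\sM=\{0,\o_0\}+(\o_0+\o_1)\Z.
\]
If $I$ is the closed interval between consecutive points of $\sM$, and the corresponding quadrant lies in $Q_j$, then
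\[
P(r,\phi)=L_I(re^{\ii\phi}),\qquad\phi\in I,
\]
where $L_I$ is an orientation preserving linear isometry of $\C$ onto $(\R^2,B_j)$. The Laplacian of the cone is $\Delta_*=\pa_r^2+r^{-1}\pa_r+r^{-2}\pa_\phi^2$. Inside $Q_j$ it equals $\na\cdot(A_j\na)$. We denote the principal Dirichlet eigenvalue of $-\Delta_*$ on $\O$ by $\l_*(\O)$, and a positive eigenfunction by $v_\O$.

Next, we define a class $\sR$ of {\it profiles}. For a non-resonant pair, $\sR$ consists of the positive constants. For a resonant pair, let $\o$ be the largest number of which both $\o_0$ and $\o_1$ are integer multiples. Then $\o<\pi/2$, $\sM\subset\o\Z$, and $\sM$ contains an odd multiple of $\o$. In this case $\sR$ consists of all even, $2\o$-periodic Lipschitz functions $R:\R\to(0,\infty)$ with
\begin{equation}\label{profile}
-\tan(\o-\phi)\les{R'(\phi)\over R(\phi)}\les\tan\phi,\qquad\hbox{a.e. }\phi\in(0,\o).
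\end{equation}
This says that the outer normals of the arc $R(\phi)e^{\ii\phi}$, $0<\phi<\o$, lie in the sector
\[
K=\{re^{\ii\phi}\mid r\ges0,\ 0\les\phi\les\o\}.
\]
We write $\G_R=\{P(R(\phi),\phi)\mid\phi\in\R\}$, so that $\G_0=\{0\}$. By \eqref{profile}, the normal $n$ of a smooth arc of $\G_R$ inside $Q_j$ satisfies $A_jn\in Q_j$. Also, $\sR\cup\{0\}$ is closed under uniform convergence, and its bounded subsets are relatively compact.

\begin{theorem}\label{main}
Problem $(\underline\Lambda)$ has an optimal control if and only if, after a translation, one of the following holds.

{\rm(a)} $\O=\{r<R(\phi)\}$ for some $R\in\sR$.

{\rm(b)} $\O=\{R^-(\phi)<r<R^+(\phi)\}$ and $v_\O$ attains its maximum at every point of $\G_{R^0}$, where $R^-<R^0<R^+$ belong to $\sR$ and $R^0$ is analytic.

\noindent In both cases $u_*$ is the only optimal control, its state is a multiple of $v_\O$, and the minimum equals $\l_*(\O)$.
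\end{theorem}

If $R^\pm$ are constant, then $v_\O$ is radial and the condition on its maximum is automatic. Hence we have the following.

\begin{corollary}
Let $\o_0/\o_1$ be irrational. Then Problem $(\underline\Lambda)$ has an optimal control if and only if
\[
\O=\{\rho(x-x_0)<r_2\}\qquad\hbox{or}\qquad\O=\{r_1<\rho(x-x_0)<r_2\}
\]
for some $x_0\in\R^2$ and $0<r_1<r_2$.
\end{corollary}

We will need to recover the center of a curve $x_0+\G_R$ from a small piece of it.

\begin{lemma}\label{center}
Let $R,\tilde R\in\sR$ be analytic, and let $T:(\R^2,B_j)\to(\R^2,B_k)$ be an affine isometry. If $T$ maps an arc of $x_0+(\G_R\cap Q_j)$ onto an arc of $\tilde x_0+(\G_{\tilde R}\cap Q_k)$, then $Tx_0=\tilde x_0$.
\end{lemma}

\begin{proof}
The parametrization of the first arc by $B_j$-length has a unique analytic extension to $\R$. Its image is $x_0+L_I\{R(\phi)e^{\ii\phi}\mid\phi\in\R\}$. This bounded set is invariant under a nontrivial $B_j$-rotation about $x_0$. Hence $x_0$ is the center of the smallest closed $B_j$-disc containing it. The same holds for the second arc, and $T$ maps one extension onto the other.
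\end{proof}

\section{The Optimal Flux and Its Properties}

We start with an optimality criterion. Its necessity part corresponds to the maximum principle of \cite[Theorem 4.5]{LY}, and its sufficiency part is an application of Picone's identity. We give a direct proof, since $\O$ need not be Lipschitz.

\begin{proposition}\label{criterion}
A control $u$ is optimal if and only if its flux satisfies
\begin{equation}\label{MP}
\si(x)\in Q_{u(x)},\qquad\hbox{a.e. }x\in\O.
\end{equation}
In this case every optimal control equals $u$ a.e.\ on $\{\si_1\si_2\ne0\}$.
\end{proposition}

\begin{proof}
For a matrix field $b$, put $q_b(w)=\int_\O(\ip{b\na w,\na w}-\l_uw^2)\,dx$. Assume \eqref{MP}, so that $\ip{\si,\na y}=\rho(\si)^2$. Let $b=A_{\tilde u}$ for a control $\tilde u$, and let $w\in C_0^\infty(\O)$. Testing \eqref{state} with $w^2/y$ gives
\[
q_b(w)=\int_\O\Big|b^{1/2}\na w-{w\over y}b^{-1/2}\si\Big|^2dx
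+\int_\O{w^2\over y^2}\big(\rho(\si)^2-\ip{b^{-1}\si,\si}\big)dx.
\]
The last integrand is nonnegative. By Fatou's lemma, $q_b(w)$ is at least the last integral for all $w\in W_0^{1,2}(\O)$. Taking for $w$ the state of $\tilde u$, we get $\l_{\tilde u}\ges\l_u$, with equality only if $\si\in Q_{\tilde u}$ a.e.

Conversely, suppose that \eqref{MP} fails at an $L^2$-Lebesgue point $x_0$ of $a$ and $\na y$. Let $j=u(x_0)$, $k=1-j$, $\eta=\si(x_0)$ and $\zeta=(B_k-B_j)\eta$. Then $\ip{\eta,\zeta}>0$. Use orthonormal coordinates $(s,t)$ with $\zeta$ along the positive $t$-axis, and put
\[
H=(-1,1)\times(0,\delta),\qquad w=|\zeta|\min(t^+,\delta)\,\beta(s,t).
\]
Here $\beta$ is a cut-off function equal to $1$ on $[-1,1]^2$ and supported in $(-1-h,1+h)^2$. Thus $\na w=\zeta$ on $H$. Let $a_\e$ equal $A_k$ on $x_0+\e H$ and $a$ elsewhere, and let $w_\e(x)=\e w((x-x_0)/\e)$. Since $q_a(y+w_\e)=q_a(w_\e)$ and $\na y(x_0)+\zeta=B_k\eta$, we have
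\begin{align*}
\lim_{\e\to0}\e^{-2}q_{a_\e}(y+w_\e)
&=\int_{\R^2}\ip{A_j\na w,\na w}\,dx+|H|\ip{(A_k-A_j)B_k\eta,B_k\eta}\\
&=\int_{\R^2\setminus H}\ip{A_j\na w,\na w}\,dx-2\delta\ip{\eta,\zeta}.
\end{align*}
The last integral is $O(h\delta)+O_h(\delta^2)$. Choosing first $h$ and then $\delta$ small makes the limit negative. So $u$ is not optimal.
\end{proof}

From here to the end of Section 4, $u$ is an optimal control and $\l=\l_u$. We write $c(x)=c_{u(x)}$. Then
\begin{equation}\label{grad}
\pa_1y=\si_1+c\si_2,\qquad\pa_2y=c\si_1+\si_2.
\end{equation}

\begin{proposition}\label{regularity}
For some $p>2$, we have $\si\in W^{1,p}_{\rm loc}(\O;\R^2)$, so $\si$ is continuous. Moreover,
\begin{equation}\label{transport}
\pa_1(c\si_1)-\pa_2(c\si_2)=c\,(\pa_1\si_1-\pa_2\si_2).
\end{equation}
The set $Z=\{x\in\O\mid\si(x)=0\}$ has zero area, and $y(Z)$ is a null subset of $\R$.
\end{proposition}

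\begin{proof}
Write $\delta_hf=f(\cdot+h)-f$, and let $\beta\in C_0^\infty(\O)$. Test $-\na\cdot\delta_h\si=\l\delta_hy$ with $\beta^2\delta_hy$. By \eqref{mono} and \eqref{MP},
\[
\alpha\int\beta^2|\delta_h\si|^2\les\l\int\beta^2|\delta_hy|^2+2\int|\beta\,\delta_h\si|\,|\delta_hy|\,|\na\beta|.
\]
Hence $\|\beta\delta_h\si\|_2=O(|h|)$ and $\si\in W^{1,2}_{\rm loc}$.

Let $b=(\si_1,-\si_2)$. By \eqref{grad}, $\na\cdot(cb)=\pa_2\si_1-\pa_1\si_2$. So $g=\na\cdot(cb)-c\na\cdot b$ belongs to $L^2_{\rm loc}$. We use the commutator lemma of DiPerna and Lions \cite[Lemma II.1]{DL}: if $b\in W^{1,1}_{\rm loc}$, $c\in L^\infty$ and $g\in L^1_{\rm loc}$, then the mollifications $c_\e$ satisfy $b\cdot\na c_\e\to g$ in $L^1_{\rm loc}$. It yields
\[
\na\cdot(f(c)b)-f(c)\na\cdot b=f'(c)g,\qquad f\in C^1(\R).
\]
For $f(s)=(s-c_0)(s-c_1)$, we have $f(c)=0$ and $f'(c)\ne0$. Therefore $g=0$, which is \eqref{transport}.

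Now put $F=\si_1-\ii\si_2$ and $z=x_1+\ii x_2$. Equations \eqref{state} and \eqref{transport} give
\[
F_{\bar z}=\ii c\,{\rm Re}\,F_z-\l y/2.
\]
Thus $F_{\bar z}=\mu F_z-\l y/2$ with $\|\mu\|_\infty<1$, and $(\beta F)_{\bar z}-\mu(\beta F)_z\in L^q$ for all finite $q$. The Beurling transform $\mathcal B$ maps $(\beta F)_{\bar z}$ to $(\beta F)_z$, and its norm on $L^p$ tends to $1$ as $p\to2$. For $p>2$ close to $2$, the Neumann series inverts $I-\mu\mathcal B$ on both $L^2$ and $L^p$. So $\beta F\in W^{1,p}$.

We have $D\si=0$ a.e.\ on $Z$, whereas $\na\cdot\si<0$. Hence $|Z|=0$. The last assertion is a Sard property of the kind studied in \cite{DP}. If a small square $U$ meets $Z$, then \eqref{grad} and Morrey's inequality give
\[
\mathop{\rm osc}_Uy\les{\rm const}\,|U|^{1-1/p}\|D\si\|_{L^p(U)}.
\]
Sum over the squares of a fine grid that meet a compact set $Z'\subset Z$, and apply H\"older's inequality. The total area of these squares tends to $|Z'|=0$, so $y(Z')$ is null.
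\end{proof}

Let $\Sigma=\O\setminus Z$. On $\Sigma$ we define continuous functions $m>0$ and $\psi\in\R/\Theta\Z$ by
\[
-\si=P(m,\psi).
\]
A positive level $t\notin y(Z)$ is called {\it regular}, and so are the points of $\{y=t\}$. Such a level set is a compact subset of $\Sigma$. The next result says that the metric $a^{-1}$ is flat on $\Sigma$, and that the interfaces are mirrors for $y$.

\begin{proposition}\label{flat}
{\rm(i)} Near each point of $\Sigma$ there is an orientation preserving bi-Lipschitz chart $\Phi$ with values in $\C$ and $D\Phi^TD\Phi=a^{-1}$. The transition maps are locally rigid motions. In each chart, $v=y\circ\Phi^{-1}$ satisfies
\[
\Delta v+\l v=0,\qquad|\na v|=m,\qquad\arg(-\na v)=\psi+{\rm const}.
\]

{\rm(ii)} Near each of its points, the set $\{x\in\Sigma\mid\si_1\si_2=0\}=\{\psi\in\sM\}$ is a straight segment, called an {\rm interface}. Its image in a chart is a straight segment, about which $v$ is locally even.
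\end{proposition}

\begin{proof}
(i) By the symmetries $x\mapsto-x$ and $x_1\leftrightarrow x_2$, it suffices to work in a coordinate rectangle $U$ on which $\si_1<0$. There $c=c_0$ a.e.\ on $\{\si_2<0\}$, and $c=c_1$ a.e.\ on $\{\si_2>0\}$. For any function $f$, the product $f(c)\si_2$ is thus a Lipschitz function of $\si_2$, and
\begin{equation}\label{chain}
\na\big(f(c)\si_2\big)=f(c)\na\si_2\qquad\hbox{in }U.
\end{equation}
So \eqref{transport} reduces to $\pa_1(c\si_1)=c\,\pa_1\si_1$. Testing with $\beta/\si_1$, for $\beta\in C_0^\infty(U)$, gives $\pa_1c=0$. That is, $c=c(x_2)$ in $U$. Define
\[
\Phi(x)=x_1+\int^{x_2}\big(c+\ii\sqrt{1-c^2}\,\big)\,dt,\qquad
M=D\Phi=\begin{pmatrix}1&c\\0&\sqrt{1-c^2}\end{pmatrix}.
\]
Then $M^TM=a^{-1}$ and $(\na v)\circ\Phi=M\si=-me^{\ii\psi}$, with $\psi\in(-\o_1,\o_0)$. By \eqref{chain}, $M\si\in W^{1,p}_{\rm loc}$ and $D(M\si)=MD\si$. Therefore
\[
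(\Delta v)\circ\Phi={\rm tr}(MD\si M^{-1})=-\l y.
\]
A transition map is locally Lipschitz with differential in $SO(2)$ a.e. It is thus holomorphic with derivative of modulus one, and so it is locally a rigid motion. This proves (i). In particular, $y$ is an analytic submersion in the charts, so almost every point of $\Sigma$ is regular.

(ii) Let $N$ be the set of points of $\Sigma$ near which $\si_2\equiv0$. In the above chart, $\pa_2v=\sqrt{1-c^2}\,\si_2$ is analytic. So $N$ is open and closed in $\Sigma$. If $N\ne\varnothing$, it contains a component of a regular level set. Near this component, $\pa_1y=\si_1\ne0$, so the component is locally a graph over the $x_2$-axis. This is impossible at its highest point. Hence $N=\varnothing$.

Since $c=c(x_2)$ and $\si_2$ is continuous, $\si_2$ does not take both signs on any horizontal segment of $U$. Suppose that $\si_2(x_0)=0$ with $x_0\in U$. By the strong maximum principle for $\pa_2v\not\equiv0$, the function $\si_2$ takes both signs arbitrarily close to $x_0$. The horizontal segment through $x_0$ is therefore a limit of segments on which $\si_2\ges0$, and also of segments on which $\si_2\les0$. So $\si_2$ vanishes on it. Such segments are isolated by analyticity, and $\Phi$ maps them to horizontal segments on which $\pa_2v=0$. Uniqueness for the Cauchy problem shows that $v$ is even about each of them.
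\end{proof}

Away from the interfaces, $a$ is locally constant in $\Sigma$ and the charts are locally affine. Also, $\si_1\si_2\ne0$ a.e. By Proposition \ref{criterion}, {\it there is at most one optimal control}.

\section{Necessary Conditions on the Domain}

The necessity part of Theorem \ref{main} rests on three lemmas. They describe a single level curve, the relative position of different level curves, and the components of $\Sigma$.

\subsection{Level curves}

A component of a regular level set is called a {\it regular curve}. It is a Jordan curve, analytic in the charts, and it crosses the interfaces orthogonally at finitely many points. Each regular level has finitely many components. We put $\epsilon=1$ if $y$ increases toward the inside of the curve, and $\epsilon=-1$ otherwise.

\begin{lemma}\label{level}
Every regular curve has the form $C+\G_R$, with $C\in\R^2$ and an analytic $R\in\sR$. At a point $x$ of the curve, $-\epsilon\si(x)$ and $x-C$ lie in the same open quadrant or on the same half-axis. Off the interfaces, $\epsilon\ip{\na y(x),x-C}<0$.
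\end{lemma}

\begin{proof}
Let $\g:\R\to\R^2$ be the counterclockwise parametrization by length in the metric $a^{-1}$, with period $\ell$. The outer unit normal in this metric is
\[
\nu=-\epsilon\si/m=P(1,\th(\tau)).
\]
The continuous function $\th:\R\to\R$ is a lift of $\psi\circ\g$ or of $\psi\circ\g+\Theta/2$, so it is analytic. The field $\nu$ is continuous and $\det(\nu,\g'(\tau\pm))>0$. After rounding the corners of $\g$, the theorem of turning tangents shows that $\nu$ has winding number one. Thus
\begin{equation}\label{turn}
\th(\tau+\ell)=\th(\tau)+\Theta.
\end{equation}
In particular $\th$ is onto, and we may assume $\th(0)=0$. By Proposition \ref{flat}(ii) and analyticity,
\begin{equation}\label{reflect}
\th(\tau_0)\in\sM\quad\Longrightarrow\quad\th(2\tau_0-\tau)=2\th(\tau_0)-\th(\tau),\quad\forall\tau\in\R.
\end{equation}
By \eqref{MP}, the material at $\g(\tau)$ is determined by the quadrant containing $\nu$. Hence
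\begin{equation}\label{tangent}
\g'(\tau)=L_I\big(\ii e^{\ii\th(\tau)}\big)\qquad\hbox{whenever }\th(\tau)\in{\rm int}\,I.
\end{equation}
If $\th'$ is a constant $1/R$, then \eqref{tangent} gives $\g=C+P(R,\th)$, and all the assertions follow.

Suppose that $\th'$ is not constant, and let $2d$ be its least period. Since $\th'$ is even, the points about which it is even are exactly those of $d\Z$. So $\th(kd)=k\th(d)$ for $k\in\Z$, and $\th(d)>0$ by \eqref{turn}. By \eqref{reflect}, $\th^{-1}(\sM)\subset d\Z$. It follows that $\sM\subset\th(d)\Z$, and that each value in $\sM$ is taken exactly once. Hence the pair is resonant and $\o=n\th(d)$ for an integer $n\ges1$.

Put $s=nd$. Then $\th(s)=\o$ and $\th(\tau+2s)=\th(\tau)+2\o$. Since $\sM$ contains both $0$ and an odd multiple of $\o$, every value in $\o\Z$ is taken exactly once. Therefore
\begin{equation}\label{trapped}
0<\th<\o\qquad\hbox{on }(0,s).
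\end{equation}
Define $z:\R\to\C$ by
\[
z'=\ii e^{\ii\th},\qquad{\rm Im}\,z(0)=0,\qquad{\rm Im}\big(e^{-\ii\o}z(s)\big)=0.
\]
The symmetries of $\th$ give
\begin{equation}\label{zsym}
z(-\tau)=\overline{z(\tau)},\qquad z(2s-\tau)=e^{2\ii\o}\,\overline{z(\tau)}.
\end{equation}
On $[0,s]$, the functions ${\rm Im}\,z$ and ${\rm Im}(e^{-\ii\o}z)$ have the positive derivatives $\cos\th$ and $\cos(\th-\o)$. So $z=re^{\ii\phi}$ stays in $K\setminus\{0\}$, with $\phi(0)=0$ and $\phi(s)=\o$. Moreover, $r\phi'=\cos(\th-\phi)>0$. By \eqref{zsym}, the whole curve $z$ is an analytic graph $r=R(\phi)$, $\phi\in\R$, with $R$ even and $2\o$-periodic. Its normal is $e^{\ii\th}$, so \eqref{trapped} gives $R\in\sR$.

By \eqref{zsym} again, $\phi(\tau)$ and $\th(\tau)$ either lie in the same component of $\R\setminus\o\Z$ or are the same point of $\o\Z$. Hence \eqref{tangent} shows that $\g-P(R(\phi),\phi)$ is a constant $C$, and the assertion on quadrants follows. Finally, $\ip{\na y,x-C}=-\epsilon mr\cos(\th-\phi)$.
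\end{proof}

\subsection{Centers}

For a regular point $p$, let $C(p)$ and $\epsilon(p)$ be the center and the sign of the regular curve through $p$.

\begin{lemma}\label{concentric}
Both $C$ and $\epsilon$ are constant on the regular points of each component of $\Sigma$.
\end{lemma}

\begin{proof}
Regular points are dense, so it suffices to prove constancy near a given $p_0\in\Sigma$. We need only consider $C$. Indeed, two distinct regular curves with the same center are nested. If both pass close to $p_0$, they are joined by a path on which $y$ is strictly monotone. This path lies between them, so they have the same sign.

Since $C$ is constant along level curves, we may move $p_0$ slightly along its level arc. So we assume that $p_0$ is the center of a disc $U\subset\Sigma$ which meets no interface, and on which $a=A_j$.

\smallskip
{\it The non-resonant case.} Let $p\in U$ be regular. Its curve $\g$ has a constant profile $R$. The analytic function $m\circ\g$ is even about every point of $R\sM$. It therefore has the incommensurable periods $2R\o_0$ and $2R\o_1$, and is constant. Consider the derivative of $y$ along the $B_j$-rotations about $C(p)$. It solves $\na\cdot(A_j\na w)+\l w=0$ in $U$ and has zero Cauchy data on $\g$, so it vanishes. Thus all level arcs in $U$ lie on $B_j$-circles about $C(p)$, and Lemma \ref{center} gives the result.

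\smallskip
{\it The resonant case.} By a {\it symmetry} we mean a local isometry $T$ from a connected open subset of the flat surface $\Sigma$ into $\Sigma$, such that $y\circ T=y$. Let $\sG$ be the group of maps $\phi\mapsto\pm\phi+2k\o$ of $\R/\Theta\Z$. We say that $T$ has {\it type} $g\in\sG$ if $\psi\circ T=g\circ\psi$. We use two facts.

(A) {\it A germ of a symmetry can be continued along every path in $\Sigma$.} The path lies in a compact set $\{y\ges\delta,\ m\ges\delta\}\subset\Sigma$. Symmetries preserve $y$ and $m$, so they preserve this set. All its points are centers of flat discs of one fixed radius. A germ at such a point extends to an isometry between these discs, and the extension preserves $y$ by analyticity. This proves (A). The type is also preserved by analyticity.

(B) {\it For every regular point $p$ and every $g\in\sG$, there is a symmetry of type $g$ near $p$ which maps $p$ into its own regular curve.} Take the reflection in an interface at a point $\g(\tau_0)$ of this curve, and continue it along the curve. It maps $\g(\tau)$ to $\g(2\tau_0-\tau)$, and its type is the reflection in $\psi(\g(\tau_0))$. All reflections in points of $\sM$ arise in this way, and they generate $\sG$. This proves (B).

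By (A), (B) and the monodromy theorem, the set $\sS_g$ of symmetries $T:U\to\Sigma$ of type $g$ is nonempty. If $\psi(p_0)\in\o\Z$, then some $g$ maps $\psi(p_0)$ into $\sM$, so some symmetry maps $p_0$ to an interface. Level arcs cross interfaces transversally, so $\psi$ is not constant near $p_0$ on its level arc. Moving $p_0$ and shrinking $U$, we may thus assume that $\psi(U)$ lies in an interval $J=(k\o,(k+1)\o)$.

For $T\in\sS_g$, the set $T(U)$ now meets no interface, so $T$ is affine. Its linear part maps $\si(x)$ to $\si(Tx)$. Since $\psi$ is not constant on $U$, by \eqref{turn}, this linear part is the map $\Lambda_g$ determined by
\[
\Lambda_gP(r,\phi)=P(r,g\phi),\qquad\phi\in J.
\]
Let $p,q\in U$ be regular, and put $\xi=C(q)-C(p)$. Lemma \ref{center} gives
\[
C(Tq)-C(Tp)=\Lambda_g\xi,\qquad T\in\sS_g.
\]
Fix $g,h\in\sG$ and $T\in\sS_g$. Applying (B) at $Tq$ and then (A), we find $T'\in\sS_h$ with $C(T'q)=C(Tq)$. In the same way we find $T''\in\sS_g$ with $C(T''p)=C(T'p)$. Consequently,
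\[
C(T''p)=C(Tp)+(\Lambda_g-\Lambda_h)\xi.
\]
This step can be repeated indefinitely, while all centers lie in the convex hull of $\O$. Hence $\Lambda_g\xi=\Lambda_h\xi=\xi$ for all $g,h\in\sG$.

Choose $g$ with $gJ=(0,\o)$, and let $h=-g$. Then $\Lambda_h\Lambda_g^{-1}$ fixes the $x_1$-axis and exchanges its two sides. As it fixes $\xi$, we get $\xi_2=0$. The same argument at the $x_2$-axis gives $\xi_1=0$.
\end{proof}

\subsection{Rings}

\begin{lemma}\label{ring}
Let $E$ be a component of $\Sigma$, and take its center as the origin. There are $R_1<R_2$ in $\sR\cup\{0\}$ such that the ring $D=\{R_1<r<R_2\}$ has the following properties.

{\rm(i)} $E\subset D\subset E\cup Z$. In $D$, we have $u=u_*$ a.e.\ and $\Delta_*y+\l y=0$, and $y$ is strictly monotone along the rays.

{\rm(ii)} One of $\G_{R_1},\G_{R_2}$ lies in $\pa\O$. The other, called the {\rm crest} of $E$, lies in $Z$. The state is constant on the crest, and the profile of the crest is analytic.
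\end{lemma}

\begin{proof}
The profiles of the regular curves in $E$ are totally ordered. Their uniform closure $\sF$ is a compact, totally ordered subset of $\sR\cup\{0\}$. Let $R_1$ and $R_2$ be its least and greatest elements. We have $\overline E=\bigcup_{R\in\sF}\G_R$, and $y$ is constant on each of these curves.

\smallskip
(i) Let $D'$ be the open ring between two regular curves of $E$. Such rings exhaust $D$. If $R\in\sF$ and $\G_R$ meets $D'$, then $\G_R$ lies between the two curves, and so it meets the connected set $E$. Its level is then positive. Hence $\overline E\cap\overline{D'}\subset\O$ and $\pa E\cap D'\subset Z$.

We claim that $D'\subset\overline E$. The set $D'\setminus\overline E$ is a countable disjoint union of {\it gaps} $\{R_a<r<R_b\}$, where $R_a\les R_b$ are consecutive elements of $\sF$. The curves $\G_{R_a}$ and $\G_{R_b}$ touch, since otherwise the gap would disconnect $E$. So $y$ equals a constant $t$ on the boundary of the gap.

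Define $\tilde y$ on $D'$ by replacing $y$ with this constant in each gap. The corrections are continuous, belong to $W^{1,2}_0$ of the gaps, and are summable both uniformly and in $W^{1,2}$. Thus $\tilde y$ is continuous and $\na\tilde y=\chi_E\na y$. Similarly, $\si$ is continuous and vanishes on $\pa E\cap D'$, so $D(\chi_E\si)=\chi_ED\si$ in $D'$. Extending $a$ by $A_0$ outside $\O$, we obtain
\begin{equation}\label{super}
-\na\cdot(a\na\tilde y)=\l y\chi_E\ges0\qquad\hbox{in }D'.
\end{equation}
Almost every point of $E$ is regular. By Lemmas \ref{level} and \ref{concentric}, $\epsilon\tilde y$ is therefore non-increasing along the rays.

Suppose that there is a gap, with level $t$, and let $J$ be a short open interval on which $R_a<R_b$. Put
\[
G=D'\cap\{\phi\in J,\ r<R_b\}\quad\hbox{if }\epsilon=1,\qquad
G=D'\cap\{\phi\in J,\ r>R_a\}\quad\hbox{if }\epsilon=-1.
\]
On the domain $G$ we have $\tilde y\ges t$, with equality in the gap. By \eqref{super} and the strong maximum principle, $\tilde y\equiv t$ on $G$. But $G$ meets $E$ near $\pa D'$, a contradiction. This proves the claim.

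Hence $D\subset E\cup Z$ and $\overline D=\overline E$, and $y$ is monotone along the rays in $D$. The open set $E$ lies in the interior of $\overline D$. If $R_1=0$, the origin is a local extremum of $y$ and is not in $E$. So $E\subset D$.

By Lemma \ref{level}, $u=u_*$ a.e.\ in $D$, so $\Delta_*y+\l y=0$ off the axes. By the same lemma and continuity, $\si$ is tangent to the axes in $D$. In the local coordinate $re^{\ii\phi}$ the gradient of $y$ is $L_I^{-1}\si$, which is therefore continuous across the axes. So the equation holds throughout $D$, and $y$ is analytic in $(r,\phi)$. Being monotone and non-constant, $y$ has different values on $\G_{R_1}$ and $\G_{R_2}$. By analyticity, it is strictly monotone on each ray.

\smallskip
(ii) We have $\pa D\subset\pa E\subset Z\cup\pa\O$. The boundary component with the higher level $t^*>0$ lies in $Z$. If the other one also had a positive level, then $\overline D\subset\O$ and $\si=0$ on $\pa D$. Integrating \eqref{state} would give $\int_Dy\,dx=0$. So the other component lies in $\pa\O$.

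It remains to prove analyticity when the crest is not a point. As in Williams' work on the Pompeiu problem \cite{W}, we use the following theorem of Caffarelli \cite{Caf} and Kinderlehrer and Nirenberg \cite{KN}. {\it Let $w\ges0$ be a $C^1$ weak solution of $\Delta w=f(w)\chi_{\{w>0\}}$, with $f$ analytic and $f(0)>0$. Then $\pa\{w>0\}$ is analytic near each of its points at which $\{w=0\}$ has positive lower density.}

Near a point of the crest, in the coordinate $re^{\ii\phi}$, take $w=(t^*-y)\chi_D$ and $f(w)=\l(t^*-w)$. This $w$ is $C^1$ because $\si$ vanishes on the crest. The density condition holds because the crest is a Lipschitz polar graph. For the same reason the crest is transversal to the rays, so its profile is analytic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: necessity]
Suppose first that some crest is a point, which we take as the origin. By Lemma \ref{ring}, the set $\{r<R_2\}$ lies in $\O$ and has its boundary in $\pa\O$. It equals $\O$ by connectedness, and (a) holds.

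Now suppose that all crests are curves. Fix a component $E$, with ring $D$ and crest $\G$ at level $t^*$. Fix also a regular level $t<t^*/2$. The infimum of $y$ on each component of $\Sigma$ is zero. So every component that meets $\{y>t^*/2\}$ contains a curve of level $t$, and there are only finitely many such components. Their rings are disjoint, and $\Sigma$ is dense in $\O$. Hence $\G$ is covered by finitely many crests of other components. It thus shares an arc with the crest of some component $\tilde E\ne E$, whose ring we call $\tilde D$.

After shortening, this arc lies in the interior of $C+Q_j$ and of $\tilde C+Q_k$, where $C,\tilde C$ are the two centers. Its normal $n$ satisfies $A_jn\in Q_j$ and $A_kn\in Q_k$. So $j=k$ by \eqref{disjoint}, and $C=\tilde C$ by Lemma \ref{center}. The profiles of the two crests then agree on an interval, and therefore everywhere.

Consequently $D\cup\G\cup\tilde D$ is a ring contained in $\O$, with boundary in $\pa\O$. It equals $\O$. Its inner profile is not zero, since an isolated boundary point is irregular. Since $\si=0$ on $\G$, the equation $\Delta_*y+\l y=0$ holds across $\G$. So $y$ is a multiple of $v_\O$, and it is maximal on $\G$. This is (b).
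\end{proof}

\section{Existence of Optimal Controls}

For the converse we have to control the direction of $\na v_\O$. The following lemma does this in the resonant case. Related monotonicity results for mixed eigenfunctions are in \cite{AR,LiY}; as in \cite{AR}, we work with an energy of the gradient field. For $R_a<R_b$ in $\sR\cup\{0\}$, put
\[
S(R_a,R_b)=\{re^{\ii\phi}\mid0<\phi<\o,\ R_a(\phi)<r<R_b(\phi)\}\subset\C.
\]
The {\it mixed problem} on this set has the Neumann condition on the straight sides $\phi=0,\o$, and the Dirichlet condition on the remaining one or two sides, which we call curved.

\begin{lemma}\label{cone}
Let $R_a,R_b$ be smooth, $S=S(R_a,R_b)$ and $\mu>0$. Let $w\in W^{1,2}(S)$ solve $\Delta w+\mu w=0$, satisfy the Neumann condition on the straight sides, and be constant on each curved side. Let $V$ be $\na w$ or $-\na w$, and suppose that $V\in K$ on the curved sides. Then $d={\rm dist}(V,K)$ vanishes on the curved sides, and also at the vertex if $R_a=0$. Moreover,
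\[
\int_S|\na d|^2\les\mu\int_Sd^2.
\]
\end{lemma}

\begin{proof}
By reflection in the straight sides, $w$ is smooth on $\overline S\setminus\{0\}$. If $R_a=0$, then near the vertex
\[
w=\sum_{k\ges0}b_kJ_{k\pi/\o}(\sqrt\mu\,r)\cos(k\pi\phi/\o).
\]
Since $\pi/\o>2$, we have $V=O(r)$ and $DV=O(1)$ there.

Let $W$ be the orthogonal projection of $V$ onto the polar cone of $K$. The standard properties of this projection give
\[
|W|=d,\qquad\ip{V,W}=d^2,\qquad\ip{\pa_lV,\pa_lW}\ges|\pa_lW|^2\ges|\pa_ld|^2,\quad l=1,2.
\]
On a straight side, $V$ is tangential and $\pa_nV$ is normal. As $\o<\pi/2$, a tangential vector belongs either to $K$ or to its polar cone. So $W=0$ or $W=V$ there, and $\ip{W,\pa_nV}=0$. Now multiply $-\Delta V=\mu V$ by $W$ and integrate by parts. All boundary terms vanish, and the inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: sufficiency]
Assume (a) or (b), and write $v=v_\O$, $\l_*=\l_*(\O)$. By simplicity of $\l_*$, the function $v$ shares the symmetries of $\O$ in the cone. In particular, $\pa_\phi v=0$ on the four half-axes. Integration by parts in each quadrant gives
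\[
\int_\O\ip{A_{u_*}\na v,\na\beta}\,dx=\l_*\int_\O v\beta\,dx,\qquad\beta\in C_0^\infty(\O\setminus\{0\}).
\]
These test functions are dense in $W_0^{1,2}(\O)$, and $v>0$. Hence $v$ is a multiple of the state of $u_*$, and $\l_{u_*}=\l_*$. Uniqueness was shown in Section 3, so it remains to verify \eqref{MP}.

From now on, gradients are taken in the coordinate $re^{\ii\phi}$, so that the flux is a multiple of $L_I\na v$. In the non-resonant case $v$ is radial, the flux is parallel to $x$, and \eqref{MP} holds. In the resonant case it suffices, by reflection, to show that
\begin{equation}\label{goal}
\na v\in K\cup(-K)\qquad\hbox{for }0<\phi<\o.
\end{equation}
Every $R\in\sR$ is a uniform limit of smooth profiles. To see this, approximate $R'/R$ in $L^1(0,\o)$ by functions in $C_0^\infty(0,\o)$ that obey the bounds \eqref{profile}. After multiplication by constants, the approximation can be made from either side.

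\smallskip
{\it Case} (a). Take smooth profiles $R_n\les R$ converging to $R$. Let $(\mu_n,w_n)$ be the normalized principal eigen-pair of the mixed problem on $S(0,R_n)$. On the curved side, $-\na w_n$ is a nonnegative multiple of the outer normal, so it lies in $K$. By Lemma \ref{cone} and the variational characterization of $\mu_n$, the function $d={\rm dist}(-\na w_n,K)$ is a multiple of $w_n$. The angular mean of $w_n$ near the vertex is $w_n(0)J_0(\sqrt{\mu_n}\,r)$, so $w_n(0)>0$. Since $d(0)=0$, we get $d\equiv0$.

By scaling and domain monotonicity, $\mu_n\to\l_*$. So the $w_n$, extended by zero, form a minimizing sequence for the mixed problem on $S(0,R)$. They converge in $W^{1,2}$ to a positive multiple of $v$, and \eqref{goal} follows.

\smallskip
{\it Case} (b). The principal mixed eigenvalue of $S(R^0,R^+)$ is strictly larger than that of $S(R^-,R^+)$, which is $\l_*$. Take smooth profiles $R_n\to R^+$ with $R^0<R_n\les R^+$. On $S(R^0,R_n)$, solve $\Delta w_n+\l_*w_n=0$ with the Neumann condition on the straight sides, $w_n=\max v$ for $r=R^0$, and $w_n=0$ for $r=R_n$.

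These problems are uniformly coercive, so $w_n\to v$ in $W^{1,2}(S(R^0,R^+))$. The maximum principle gives $0\les w_n\les v\les\max v$. Hence $-\na w_n\in K$ on both curved sides. Lemma \ref{cone} and coercivity give $d\equiv0$, and so $-\na v\in K$ on $S(R^0,R^+)$. The same argument gives $\na v\in K$ on $S(R^-,R^0)$. This proves \eqref{goal} and the theorem.
\end{proof}

\section{Two Examples}

In this section we return to the original coordinates.

\begin{example}
Let $A_0={\rm diag}({1\over2},{3\over2})$ and $A_1=I$, the pair of \cite[Example 3.3]{LY}. By \eqref{angles}, $\o_0=\pi/2$ and $\o_1=\pi/3$. So this pair happens to be resonant, with $\o=\pi/6$. The null directions of $B_0-B_1$ are $x_2=\pm\sqrt3\,x_1$.

The profile $R(\phi)=1/\cos\phi$, $0\les\phi\les\o$, satisfies \eqref{profile}. Measuring $\phi$ from the direction $(1,-\sqrt3)$, we obtain the convex heptagon with vertices
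\[
\Big(0,-{2\over\sqrt3}\Big),\qquad\Big(\pm{1\over2},-{\sqrt3\over2}\Big),\qquad
\Big(\pm{3+\sqrt3\over6},{1-\sqrt3\over2}\Big),\qquad\Big(\pm{1\over\sqrt3},1\Big).
\]
The optimal control puts $A_1$ in $\{|x_2|>\sqrt3\,|x_1|\}$ and $A_0$ elsewhere. The triangle $S(0,R)$ is one twelfth of a regular hexagon of inradius $1$. Hence the minimum is the principal Dirichlet eigenvalue of $-\Delta$ on that hexagon.

On the square $(-1,1)^2$ used in \cite{LY}, there is no optimal control. Indeed, by \eqref{disjoint}, a polygonal curve $\G_R$ has a vertex on each of the four rays separating the materials. The diagonals of the square do not have the required directions.
\end{example}

\begin{example}
Let $A_0={\rm diag}(1,3)$ and $A_1={\rm diag}(3,1)$. Then $\o_0=\o_1=\o=\pi/3$, and $u_*$ is the characteristic function of $\{|x_2|\ges|x_1|\}$. The square $(-1,1)^2$ has the profile $1/\cos(\phi-\pi/6)$ on $[0,\o]$, so $u_*$ is optimal on it.

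The rhombus with vertices $\pm(1,-1)$ and $\pm(2,2)$ has the profile $2/(\sqrt3\cos\phi)$. Here $S(0,R)$ is one sixth of an equilateral triangle of side $4$. Lam\'e's value $16\pi^2/(3\cdot4^2)$ for the principal eigenvalue of that triangle gives
\[
\min_u\l_u={\pi^2\over3}.
\]
\end{example}

\section{Concluding Remarks}

The dichotomy in Theorem \ref{main} has a geometric source. An optimal control makes the metric $a^{-1}$ flat away from the zeros of the flux, and it turns every interface into a mirror for the state. A level curve must cross mirrors at the angles $\o_0$ and $\o_1$. The corresponding reflections generate a finite group of symmetries of the cone exactly when these angles are commensurable.

Resonant pairs are dense and have measure zero among incomparable pairs. Hence, on any simply connected domain that is not an intersection of two ellipses, existence can be destroyed by an arbitrarily small change of the materials. This applies to the polygons of Section 6.

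The classification is explicit for all simply connected domains, and for all domains in the non-resonant case. For resonant rings, condition (b) is necessary and sufficient, but it involves the linear eigenfunction $v_\O$, and we have not reduced it to a condition on $R^\pm$ alone. In dimension $n\ges3$, Proposition \ref{criterion} and the radial construction still give an optimal control on the intersection of the two ellipsoids. Our proofs of the continuity of the flux and of Lemma \ref{level} are planar, and we do not know the classification there.

\end{document}
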